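# A TWO-DIMENSIONAL SMOOTHING SPLINE AND A HOLE IN THE DATA

Claude

*Autonomous unpublished manuscript*

*Abstract.* A periodic spline with a gradient penalty is fitted to noisy values of a $C^2$ function on an $n\times n$ mesh from which an open set, the hole, is missing. The observed set is assumed to fill a fixed fraction of every small disc centered on it. Its boundary is otherwise arbitrary. We show that the best integrated mean square error over the observed set is either $O(n^{-4/3})$ or at least of order $n^{-6/5}$, and we characterize the cases of exact order $n^{-6/5}$. When the Laplacian of the function has one sign in the hole and is not identically zero there, the rate is set by the correlation integral of a harmonic measure. For simply connected holes inside the period square, the worst exponent is expressed through the universal integral means spectrum of conformal maps. It lies strictly between $1.15$ and $6/5$.

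## INTRODUCTION

The error of a smoothing spline is often dominated by its bias near a boundary (see RICE and ROSENBLATT [17] for one dimension). ROSENBLATT [18] examined a periodic spline with a gradient penalty on an $n\times n$ grid in the unit square. He found the optimal integrated mean square error to be of order $n^{-4/3}$ when the regression function is smoothly periodic, and of order $n^{-6/5}$ when its normal derivative jumps across the edges of the square.

We ask whether the exponent $6/5$ belongs to the spline or to the straight edge. Boundaries of any shape arise when observations are missing on a region, such as a lake or a cloud. The spline spans the gap with a harmonic function, and this creates a crease along the rim. Can a suitable rim give a rate between $n^{-4/3}$ and $n^{-6/5}$? How slow can a rough rim make the rate?

Let $\mathbb T=\mathbb R^2/\mathbb Z^2$, let $K\subset\mathbb T$ be closed and nonempty, and call $U=\mathbb T\setminus K$ the hole. We write $D(z,r)$ for an open disc and $|\cdot|$ for area. It is assumed throughout that, for some $\kappa>0$,

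$$|K\cap D(z,r)|\ge\kappa r^2,\qquad z\in K,\quad 0<r<\tfrac12. \tag{1}$$

This holds, for example, when $U$ is a Lipschitz domain or a quasidisc such as the von Koch snowflake. For each cell $P$ of the $n\times n$ grid with $|P\cap K|>0$ we observe

$$x_P=f(z_P)+\varepsilon_P,\qquad z_P\in P\cap K.$$

Here $f\in C^2(\mathbb T)$, and the errors are uncorrelated with mean zero and variance $\sigma^2>0$. The estimate $g$ is the periodic function minimizing

$$\sum_P\int_{P\cap K}(g-x_P)^2+\lambda\int_{\mathbb T}|\nabla g|^2. \tag{2}$$

The parameter of [18] is $(2\pi)^2\lambda$. We integrate over cells because, with point values, the problem is ill posed in two dimensions (see [11]). This shows in [18] as a logarithmic divergence of the sums $r_{jk}$. The quantity to be studied is

$$R_n=\inf_{\lambda>0}E\int_K(g-f)^2.$$

Under these assumptions there are no intermediate rates. Either the boundary effect is absent, or $R_n\ge cn^{-6/5}$. The order $n^{-6/5}$ occurs exactly when a certain distribution on the rim is a nonzero finite measure, and the rate can be slower even for a rectifiable rim.

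If $\Delta f$ has one sign in $U$ and is not identically zero there, the exponent is $(4+2\theta)/(4+\theta)$. Here $\theta$ is the correlation dimension, when it exists, of a harmonic measure on the rim. For simply connected holes inside the square, the worst exponent corresponds to the root of $B(-\theta)=1-\theta$, with $B$ the universal integral means spectrum. The numerical value of this root is not known, but existing bounds on $B$ show that roughness costs less than $0.05$ in the exponent.

Earlier results of this kind known to us concern regular boundaries. JOHNSON [13] bounded the approximation order of surface splines on a ball, and HANGELBROEK [10] treats smooth domains. The equation for our bias is a large coupling problem, for which rates on smooth domains are given by BRUNEAU and CARBOU [5] and AGBANUSI [1].

The closest work on rough boundaries concerns the Robin problem. HALSEY and LEIBIG [9] argued on physical grounds that the second moment of harmonic measure governs the impedance of a rough electrode. DAVID, DECIO, ENGELSTEIN, FILOCHE, MAYBORODA and MICHETTI [7] proved such a relation for the total flux in prefractal one-sided NTA domains of dimension at least three. Formula (13) below is a counterpart of theirs which requires no accessibility or connectedness of $U$. The main new statements are Theorems 3, 4 and 5.

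## THE SMOOTHING SPLINE

Let $W^1$ and $W^2$ be the $L^2$ Sobolev spaces on $\mathbb T$. For $y\in L^2(K)$ let $S_\lambda y$ minimize $\int_K(g-y)^2+\lambda\int|\nabla g|^2$ over $W^1$, so that

$$(1_K-\lambda\Delta)S_\lambda y=1_Ky. \tag{3}$$

Its restriction to $K$ is $A_\lambda y=(1+\lambda L)^{-1}y$, where $L$ is the operator of the closed form

$$y\mapsto\min\Big\{\int|\nabla g|^2:\ g|_K=y\Big\}.$$

Since $W^1$ embeds compactly in $L^2$, the spectrum of $L$ consists of eigenvalues $0=\mu_0<\mu_1\le\cdots$. Set

$$V_n(\lambda)=\sigma^2\sum_P\|A_\lambda1_{P\cap K}\|_K^2,\qquad \Gamma(\lambda)=\|f-A_\lambda f\|_K^2,$$

with $\|\cdot\|_K$ the norm of $L^2(K)$. Then $V_n$ is nonincreasing and $\Gamma$ is nondecreasing in $\lambda$. The step function with values $f(z_P)$ is within $O(1/n)$ of $f$, and $A_\lambda$ is a contraction. Hence, uniformly in $\lambda$,

$$E\int_K(g-f)^2=V_n(\lambda)+\big(\Gamma(\lambda)^{1/2}+O(n^{-1})\big)^2. \tag{4}$$

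We refer to $\Gamma$ as the squared bias. Put $q=-\Delta f$, $r=\lambda^{1/2}$ and $u=f-S_\lambda f$. By (3), $u\in W^2$ and

$$-\Delta u+r^{-2}1_Ku=q,\qquad \Gamma(r^2)=\int_Ku^2. \tag{5}$$

Let $W^1_0$ consist of the functions in $W^1$ that vanish almost everywhere on $K$. Define $v\in W_0^1$ by

$$\int\nabla v\cdot\nabla w=\int qw,\qquad w\in W_0^1. \tag{6}$$

Thus $f-v$ equals $f$ on $K$ and is harmonic in $U$. By (5) and (6), $v$ is the projection of $u$ on $W_0^1$ for the Dirichlet inner product. Note that $\nabla v=0$ almost everywhere on $K$.

Let $d(z)=\operatorname{dist}(z,K)$ and $N_r=\{d<r\}$. For $r<1/10$ choose a maximal $r$-separated set $\{z_i\}$ in $K$. The discs $D_i=D(z_i,2r)$ cover $N_r$, lie in $N_{2r}$, and have bounded overlap. If $p\ne0$ is affine, the part of $D_i$ where $|p|\le\epsilon\max_{D_i}|p|$ has area at most $C\epsilon r^2$. So (1) gives

$$\max_{D_i}\,(|p|+r|\nabla p|)\le Cr^{-2}\int_{K\cap D_i}|p|. \tag{7}$$

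On each $D_i$ approximate $w$ by a constant, or by an affine function, by means of the Poincaré inequality. Applying (7) to the approximant and summing, we obtain

$$\int_{N_r}w^2\le C\int_Kw^2+Cr^2\int_{N_{2r}}|\nabla w|^2,\qquad w\in W^1, \tag{8}$$

$$\int_{N_r}(w^2+r^2|\nabla w|^2)\le C\int_Kw^2+Cr^4\int(\Delta w)^2,\qquad w\in W^2. \tag{9}$$

In (9) we used $\int|\nabla^2w|^2=\int(\Delta w)^2$. The constants depend only on $\kappa$.

Fix smooth functions $0\le\chi_r\le1$, supported in $N_r$ and equal to $1$ on $N_{r/4}$, with $|\nabla\chi_r|\le C/r$ and $|\Delta\chi_r|\le C/r^2$. For $w\in W_0^1$, (8) shows that $\chi_rw\to0$ in $W^1$ as $r\to0$. Therefore $W_0^1$ is the closure of $C_c^\infty(U)$, and $v$ is the Green potential of $q$ in $U$.

## THE RESULTS

We begin with the variance, whose leading term does not depend on the shape of the hole.

**THEOREM 1.** *If $\lambda\to0$ and $n^2\lambda\to\infty$, then*

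$$V_n(\lambda)\sim\frac{\sigma^2|K|}{4\pi n^2\lambda}. \tag{10}$$

The functions $1_{P\cap K}$ are orthogonal with norms at most $1/n$, so

$$V_n\le\sigma^2n^{-2}\sum_j(1+\lambda\mu_j)^{-2}.$$

Cover $K$ by finitely many nonoverlapping squares of total area close to $|K|$. Comparison with their Neumann eigenvalues, by the minimax principle, gives

$$\limsup_{\mu\to\infty}\mu^{-1}\#\{j:\mu_j\le\mu\}\le |K|/4\pi.$$

Integration by parts yields the upper bound in (10).

For the lower bound let $k_\lambda>0$ be the kernel of $(1-\lambda\Delta)^{-1}$ on $\mathbb T$. If $y\ge0$ then $S_\lambda y\ge0$, since passing to the absolute value does not increase the functional. Equation (3) then implies $S_\lambda y\ge k_\lambda*(1_Ky)$.

By Parseval's relation $\|k_\lambda\|_2^2\sim1/(4\pi\lambda)$, and a translation by $O(1/n)=o(\lambda^{1/2})$ changes $k_\lambda$ by $o(\|k_\lambda\|_2)$ in $L^2$. If $P(z)$ is the cell containing $z$, it follows that

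$$V_n\ge\frac{\sigma^2}{n^2}\int_Kn^2|P(z)\cap K|\,\big(\|k_\lambda(\cdot-z)\|_K-o(\|k_\lambda\|_2)\big)_+^2\,dz.$$

Now $n^2|P(z)\cap K|\to1$ in measure on $K$. The same is true of $\|k_\lambda(\cdot-z)\|_K/\|k_\lambda\|_2$, because $k_\lambda^2/\|k_\lambda\|_2^2$ is an approximate identity. This proves (10).

The squared bias will be compared with the size of $v$ in a collar of width $\lambda^{1/2}$. Write

$$J(r)=\int_{N_r}|\nabla v|^2,\qquad M=\max|\Delta f|.$$

Some of the statements use the condition

$$\Delta f\text{ does not change sign in }U\text{ and is not identically zero there.} \tag{11}$$

Under (11) we may suppose $q\ge0$ in $U$. With $\omega^z$ the harmonic measure of $U$ seen from $z$, we then put

$$\nu=\int_U\omega^z\,q(z)\,dz,\qquad \mathcal C(r)=(\nu\times\nu)\{(z,z'):|z-z'|<r\}.$$

**THEOREM 2.** *Assume (1) and $f\in C^2(\mathbb T)$. For $r<1/100$, with constants depending only on $\kappa$,*

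$$\Gamma(r^2)+M^2r^4\asymp r^2J(r)+M^2r^4\asymp\int_{N_r}v^2+M^2r^4. \tag{12}$$

*If (11) holds, then also*

$$\Gamma(r^2)+M^2r^4\asymp r^2\mathcal C(r)+M^2r^4. \tag{13}$$

We may take $M=1$. Let $w=u-v$ and $e=\int|\nabla w|^2+r^{-2}\int_Kw^2$. Testing (5) with $w$ gives

$$e=\int qw-\int\nabla v\cdot\nabla w.$$

Since $(1-\chi_r)w\in W^1_0$, (6) allows us to replace $w$ by $\chi_rw$ on the right. By (8), $\|\chi_rw\|_2\le Cre^{1/2}$ and $\|\nabla(\chi_rw)\|_2\le Ce^{1/2}$. Thus $e\le C(J(r)+r^2)$, and

$$\Gamma(r^2)\le r^2e\le Cr^2(J(r)+r^2). \tag{14}$$

In the other direction, (5) gives $\|\Delta u\|_2^2\le2+2r^{-4}\Gamma(r^2)$. By (9),

$$\int_{N_{2r}}(r^{-2}u^2+|\nabla u|^2)\le C(r^{-2}\Gamma(r^2)+r^2).$$

The projection property of $v$ implies $\|\nabla(u-v)\|_2\le\|\nabla(\chi_ru)\|_2$. Therefore

$$J(2r)\le C(r^{-2}\Gamma(r^2)+r^2). \tag{15}$$

These two estimates give the first comparison in (12). They also give the doubling inequality

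$$J(2r)\le C(J(r)+r^2). \tag{16}$$

Next, (8) gives $\int_{N_r}v^2\le Cr^2J(2r)$, while testing (6) with $\chi_r^2v$ gives

$$J(r/4)\le Cr^{-2}\int_{N_r}v^2+Cr^2.$$

Together with (16) this completes the proof of (12).

Suppose now that $q\ge0$ in $U$, so that $v\ge0$. If $w$ is smooth and $w_0$ is its projection on $W_0^1$, then $(w-w_0)(z)=\int w\,d\omega^z$ in $U$. Hence (6) implies

$$\Delta v=\nu-1_Uq.$$

For each fixed $a\in[1,5]$ we have $\mathcal C(r)\asymp\sum_i\nu(D(z_i,ar))^2$. Indeed, both are comparable to the sum of the squared masses of the cells in a grid of side about $r/2$. Testing with a smooth bump function gives

$$\nu(D(z_i,r))\le Cr^{-2}\int_{D_i}v+Cr^2.$$

There are $O(r^{-2})$ discs, so $r^2\mathcal C(r)\le C\int_{N_{2r}}v^2+Cr^4$.

For the converse let $\ell\ge0$ be the radial function, vanishing outside $D(0,4r)$, whose Laplacian is the uniform probability on that disc minus the unit mass at $0$. Then $\int\ell\le Cr^2$, and for almost every $z$,

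$$\frac1{16\pi r^2}\int_{D(z,4r)}v-v(z)=\ell*\Delta v(z)\le\ell*\nu(z).$$

Average over $K\cap D(z_i,r)$, where $v=0$, and use (1). The result is

$$r^{-2}\int_{D(z_i,3r)}v\le C\nu(D(z_i,5r)).$$

Since $\Delta v\ge-1$, the mean value inequality yields $v\le C\nu(D(z_i,5r))+Cr^2$ on $D_i$. Consequently $\int_{N_r}v^2\le Cr^2\mathcal C(r)+Cr^4$. Now (13) follows from (12) and (16).

For a straight edge, the coefficient of $\lambda^{3/2}$ in [18] is a multiple of the integrated squared jump of the normal derivative. Our rim need have neither length nor normals. A substitute is supplied by the Hopf differential $F=(\partial v)^2$, where $\partial$ and $\bar\partial$ are the complex derivatives. We have $|F|=|\nabla v|^2/4$. Define the distribution

$$\mathfrak m=\bar\partial F+\tfrac12q\,\partial v. \tag{17}$$

Inside $U$ the function $v$ is locally in $W^2$ and $4\bar\partial\partial v=-q$, so $\mathfrak m$ is supported on $\partial U$. Let $\|\mathfrak m\|$ be its total variation, taken as $\infty$ if it is not a measure. For a smooth rim, $\|\mathfrak m\|$ is one eighth of the integral of the squared normal derivative of $v$.

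**THEOREM 3.** *Assume (1) and $f\in C^2(\mathbb T)$. With positive constants depending only on $\kappa$,*

$$c\|\mathfrak m\|\le\liminf_{\lambda\to0}\frac{\Gamma(\lambda)}{\lambda^{3/2}}\le\limsup_{\lambda\to0}\frac{\Gamma(\lambda)}{\lambda^{3/2}}\le C\|\mathfrak m\|. \tag{18}$$

*Moreover $\mathfrak m=0$ if and only if $v\in W^2$. In that case $\int_U\Delta f=0$ and*

$$\lambda^{-2}\Gamma(\lambda)\to\int_K(\Delta f)^2. \tag{19}$$

*In particular, if $\Gamma(\lambda)=o(\lambda^{3/2})$ along one sequence tending to zero, then $\Gamma(\lambda)=O(\lambda^2)$.*

By (12) it suffices to prove (18) for the ratio $J(r)/r$. For smooth $w$ we have $\langle\mathfrak m,w\rangle=\langle\mathfrak m,\chi_rw\rangle$. The modulus of this is at most

$$C\|w\|_\infty J(r)/r+\|\nabla w\|_\infty J(r)+M\|w\|_\infty J(r)^{1/2}.$$

Since $J(r)\to0$, the first inequality follows.

For the last inequality suppose that $\|\mathfrak m\|<\infty$. Then $\mu=\bar\partial F$ is a finite measure with $|\mu|(K)=\|\mathfrak m\|$. Up to an additive constant $F=Z*\mu$, where $Z$ is the periodic Cauchy kernel. This kernel satisfies $|Z(z)|\le C|z|^{-1}$ and $|\nabla^2Z(z)|\le C|z|^{-3}$.

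On $D_i$ approximate $Z(\cdot-z)$ by zero if $|z-z_i|\le4r$, and by its affine Taylor polynomial at $z_i$ otherwise. The error in $L^1(D_i)$ is at most $Cr(1+|z-z_i|/r)^{-3}$. Because $F=0$ on $K$, (7) gives

$$\int_{D_i}|F|\le C\int_{D_i}|F-p|$$

for every complex-valued affine $p$. Integrating the approximations against $\mu$ and summing over $i$, we find

$$J(r)\le Cr\int\sum_i(1+|z-z_i|/r)^{-3}\,d|\mu|(z).$$

The sum is uniformly bounded, and is at most $Cr/d(z)$ for $z\in U$. Dominated convergence gives $\limsup J(r)/r\le C|\mu|(K)$. This proves (18).

Now let $\mathfrak m=0$. Then $\bar\partial F=-\frac12q\,\partial v\in L^2$, so $F\in L^2$ and $\partial v\in L^4$. Hence $\bar\partial F\in L^4$. As $Z\in L^{4/3}$, the function $F$ is continuous. It vanishes almost everywhere on $K$, and therefore everywhere on $K$ by (1). Thus $|\nabla v(z)|\to0$ as $d(z)\to0$.

Let $D_e$ be the derivative in a unit direction $e$. For $\epsilon>0$ the function $w_\epsilon=(D_ev-\epsilon)_+$ has compact support in $U$ and belongs to $W^1$. Testing the equation $-\Delta D_ev=D_eq$ in $U$ with it gives

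$$\int|\nabla w_\epsilon|^2=-\int q\,D_ew_\epsilon,$$

so that $\|\nabla w_\epsilon\|_2\le\|q\|_2$. Letting $\epsilon\to0$, we see that $(D_ev)_+\in W^1$ for every $e$. Hence $v\in W^2$.

Conversely, if $v\in W^2$, its second derivatives vanish almost everywhere on $K$, and $-\Delta v=1_Uq$ on $\mathbb T$. This gives both $\mathfrak m=0$ and $\int_Uq=0$. It also turns (5) into

$$(1_K-\lambda\Delta)(u-v)=\lambda1_Kq.$$

So $u|_K=\lambda A_\lambda q$, and (19) holds because $A_\lambda$ tends strongly to the identity. The theorem is proved.

In the next two theorems $U$ is a simply connected domain whose closure lies in the open unit square. Let $\varphi$ map the unit disc $\mathbb D$ conformally onto $U$. The classical facts on conformal maps used below are in POMMERENKE [16]. In particular,

$$\delta/4\le d\circ\varphi\le\delta,\qquad \delta(\zeta)=(1-|\zeta|^2)|\varphi'(\zeta)|. \tag{20}$$

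The symbol $H^1$ denotes the Hardy space.

**THEOREM 4.** *Let $U$ be such a domain, and assume (1) and (11). If $1/\varphi'\notin H^1$, then $\lambda^{-3/2}\Gamma(\lambda)\to\infty$ as $\lambda\to0$. If the restriction of $\Delta f$ to $U$ has compact support in $U$, then for small $\lambda$*

$$\Gamma(\lambda)\asymp\lambda\,\big|\{\zeta\in\mathbb D:\delta(\zeta)<\lambda^{1/2}\}\big|, \tag{21}$$

*and $\Gamma(\lambda)\asymp\lambda^{3/2}$ if and only if $1/\varphi'\in H^1$.*

By (11) and Theorem 3, $J(r)\ge cr$ for small $r$. The remainder terms in (12) and (16) can therefore be dropped.

Take first the case of compact support. Then $v\circ\varphi$ extends harmonically across the unit circle, and its gradient does not vanish there by Hopf's lemma. Conformal invariance of the Dirichlet integral gives $J(r)\asymp|\varphi^{-1}(U\cap N_r)|$. With (12), (16) and (20) this proves (21).

If $1/\varphi'\in H^1$, its radial maximal function $m^*$ is integrable. The set $\{\delta<r\}$ lies in $\{1-|\zeta|<r\,m^*(\arg\zeta)\}$, which has area $O(r)$.

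Conversely suppose $J(r)=O(r)$. Put $\psi=\varphi^{-1}$, $s=|\psi'|$ and $h=1-|\psi|^2$, so that $\int_{U\cap N_r}s^2=O(r)$. The function $s$ is smooth and subharmonic, and

$$\Delta h\le0,\qquad|\nabla h|\le2s,\qquad h\le4\,d\,s.$$

It follows that

$$\int_U(1-\chi_r)h\,\Delta s=\int_Us\,\Delta\big((1-\chi_r)h\big)\le\frac Cr\int_{U\cap N_r}s^2\le C.$$

Let $r\to0$ and change variables to obtain

$$\int_{\mathbb D}(1-|\zeta|^2)\,\Delta|1/\varphi'|<\infty.$$

By Green's formula the circular means of $|1/\varphi'|$ are bounded, so $1/\varphi'\in H^1$. When this fails, $\lambda^{-3/2}\Gamma(\lambda)$ is therefore unbounded, and it tends to infinity by (18).

In the general case choose a smooth nonzero $q_0$, compactly supported in $U$, with $0\le q_0\le q$ there. Adding a negative bump outside $\overline U$ makes it equal to $-\Delta f_0$ for a smooth periodic $f_0$. The corresponding potential satisfies $0\le v_0\le v$, and the remaining assertion follows from (12).

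Finite length of the rim does not ensure the order $\lambda^{3/2}$. DUREN, SHAPIRO and SHIELDS [8] and PIRANIAN [15] provide nonconstant singular inner functions whose logarithms have arbitrarily small Bloch norm. Such a function is the derivative of a conformal map $\varphi$ onto a quasidisc with rectifiable boundary. Its reciprocal is not in $H^1$, since a function in $H^1$ with unimodular boundary values is bounded by $1$. After scaling, this gives a rectifiable rim for which $\lambda^{-3/2}\Gamma(\lambda)\to\infty$ under (11).

To see how much can be lost, recall the universal integral means spectrum

$$B(t)=\sup_\psi\ \limsup_{\rho\to1}\frac{\log\int_0^{2\pi}|\psi'(\rho e^{i\tau})|^t\,d\tau}{\log(1/(1-\rho))},$$

the supremum being over bounded univalent functions on $\mathbb D$. It is finite, convex and nonnegative, with $B(0)=0$ and $B(-1)>0$ (see [16, Chapter 8]). There is consequently a unique $\theta_*\in(0,1)$ with

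$$B(-\theta_*)=1-\theta_*. \tag{22}$$

We need a bound that is uniform over the class $\mathcal S$ of univalent functions with $\psi(0)=0$ and $\psi'(0)=1$. Uniformity of this sort is familiar from the work of CARLESON and JONES [6] and MAKAROV [14]. We include a direct proof.

**LEMMA 1.** *If $0<\theta<\theta_*$ and $t=\pm\theta$, then*

$$I_t(\psi)=\int_{\mathbb D}\big((1-|\zeta|^2)|\psi'(\zeta)|\big)^t$$

*is bounded on $\mathcal S$.*

For $t=\theta$ use the distortion estimate $(1-|\zeta|^2)|\psi'|\le4|\psi/\zeta|$. By Littlewood's inequality the mean of $|\psi/\zeta|$ on $|\zeta|=\rho$ is at most $(1-\rho)^{-1}$. Since $\theta<1$, Jensen's inequality gives the bound.

Write $I=I_{-\theta}$. It is finite for bounded maps, because $B(-\theta)<1-\theta$. Any $\psi\in\mathcal S$ omits points $a_1,a_2$ with $|a_j|=j$, by simple connectivity and Schwarz's lemma. Let $h_j=(1-\psi/a_j)^{1/2}$ with $h_j(0)=1$. This function covers $D(1,1/16)$ and so omits $D(-1,1/16)$. Hence

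$$\psi_j=8a_j\Big(\frac1{1+h_j}-\frac12\Big)\in\mathcal S,\qquad|\psi_j|\le264,\qquad\psi_j'=\frac{4\psi'}{h_j(1+h_j)^2}.$$

As $|h_1|^2+2|h_2|^2\ge1$, we get $I(\psi)\le C(I(\psi_1)+I(\psi_2))$. Thus $I$ is finite on $\mathcal S$, and it suffices to bound it when $|\psi|\le264$.

The functional $I$ is lower semicontinuous on the compact metrizable space $\mathcal S$. By Baire's theorem it is bounded on a nonempty relatively open set $\mathcal O$. Dilation shows that $\mathcal O$ contains a function $\varphi_0$ univalent on a disc of radius greater than one.

For $|\psi|\le264$ the root transforms $\psi^{[m]}(\zeta)=\psi(\zeta^m)^{1/m}\in\mathcal S$ are bounded by $264^{1/m}$. As $m\to\infty$ they tend to the identity on compact sets, uniformly in $\psi$. For one fixed large $m$, then, all the compositions $\varphi_0\circ\psi^{[m]}$ belong to $\mathcal O$. Since $|\psi(\zeta)/\zeta|\ge1/4$,

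$$|(\varphi_0\circ\psi^{[m]})'(\zeta)|\le C|\psi'(\zeta^m)|.$$

The substitution $\zeta\mapsto\zeta^m$ now gives $I(\psi)\le Cm\,I(\varphi_0\circ\psi^{[m]})$, which proves the lemma.

**THEOREM 5.** *Let $U$ be simply connected with closure in the open unit square, and assume (1). For every $f\in C^2(\mathbb T)$ and $0<\theta<\theta_*$,*

$$\Gamma(\lambda)=O(\lambda^{1+\theta/2})\qquad(\lambda\to0). \tag{23}$$

*For every $\theta>\theta_*$ there is such a hole for which (23) fails for all $f$ satisfying (11).*

We use the following theorem of BÉKOLLÉ and BONAMI [2]. Suppose that the product of the area means of a weight $W$ and of $1/W$ is bounded over all Carleson boxes in $\mathbb D$. Then the operator

$$Th(\zeta)=\int_{\mathbb D}|1-\bar\xi\zeta|^{-2}h(\xi)\,dA(\xi)$$

is bounded on $L^2(W\,dA)$.

The passage from uniform integral means to this condition follows an idea described by HEDENMALM and SHIMORIN [12]. See also [19] for a related use on chord-arc domains. Given a box $Q$, let $a$ be the midpoint of its inner side and $\tau$ the involutive disc automorphism exchanging $a$ and $0$. Then $|\tau'|^2\ge c/|Q|$ on $Q$. Applying Lemma 1 to the normalization of $\varphi\circ\tau$, we have

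$$\frac1{|Q|}\int_Q\delta^{\pm\theta}\le C\int_{\mathbb D}(\delta\circ\tau)^{\pm\theta}\le C\delta(a)^{\pm\theta}.$$

So $T$ is bounded on $L^2(\delta^{-\theta}dA)$.

Green's function of $\mathbb D$ is $-(4\pi)^{-1}\log(1-\gamma)$, where

$$\gamma=\frac{(1-|\zeta|^2)(1-|\xi|^2)}{|1-\bar\xi\zeta|^2}.$$

It is at most $C\gamma$ where $\gamma\le3/4$. On the remaining disc about $\zeta$, its integral is comparable to that of $\gamma$, and $|\varphi'(\xi)|\asymp|\varphi'(\zeta)|$. Since $q$ is bounded,

$$|v(\varphi(\zeta))|\le C\int_{\mathbb D}\gamma\,|\varphi'(\xi)|^2\,dA(\xi)=C(1-|\zeta|^2)\,T(\delta|\varphi'|)(\zeta).$$

By (20),

$$\int_Uv^2d^{-2-\theta}\le C\int_{\mathbb D}\big(T(\delta|\varphi'|)\big)^2\delta^{-\theta}\le C\int_{\mathbb D}\delta^{2-\theta}|\varphi'|^2<\infty.$$

Hence $\int_{N_r}v^2=O(r^{2+\theta})$, and (12) gives (23).

For the second assertion it suffices to construct, for each $\theta\in(\theta_*,2)$, a bounded simply connected domain whose complement satisfies (1) and whose Green function $G$, with a fixed pole, has

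$$\int_UG^2d^{-2-\theta}=\infty. \tag{24}$$

Indeed, the domain can be scaled into the square, and under (11) we have $v\ge cG$ outside a compact subset of $U$. If (23) held with an exponent larger than $\theta$, then (12), summed over dyadic $r$, would contradict (24).

We use a conformal snowflake of the type studied by BELIAEV and SMIRNOV [3], arranged so that (1) can be checked. Since $B(-\theta)>1-\theta$, there is a univalent $\psi$ with $\psi(0)=0$ and $|\psi|<1/e$ for which the nondecreasing function

$$\mathcal M(\rho)=\frac1{2\pi}\int_0^{2\pi}|\psi'(\rho e^{i\tau})|^{-\theta}d\tau$$

is not $O((1-\rho)^{\theta-1})$. For an integer $k\ge2$ write $\eta(\zeta)=\psi(e^{-1/k}\zeta)=\zeta e^{-b(\zeta)}$. By Schwarz's lemma and the growth theorem, $1\le\operatorname{Re}b\le a$ with $a$ independent of $k$. Fix $k$ such that

$$\Lambda:=e^{-a\theta}\mathcal M(e^{-5a/k})>k^{1-\theta}. \tag{25}$$

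For unimodular numbers $\omega_0,\omega_1,\dots$, to be chosen later, define

$$h_j(\zeta)=\zeta\exp\{-k^{-j}b(\omega_j\zeta^{k^j})\},\qquad\Phi_j=h_0\circ\cdots\circ h_{j-1},$$

with $\Phi_0$ the identity. Each $h_j$ is a root transform of a rotation of $\eta$, and so maps $\mathbb D$ univalently into itself. With $y(\zeta)=\log(1/|\zeta|)$, direct calculation gives

$$k^{-j}\le y\circ h_j-y\le ak^{-j},\qquad1\le\frac{|h_j'(\zeta)|}{|\eta'(\omega_j\zeta^{k^j})|}\le e^a. \tag{26}$$

In particular $L_0^{-1}\le|h_j'|\le L_0$ for a constant $L_0$ independent of $j$.

By (26) the domains $U_j=\Phi_j(\{y>2ak^{-j}\})$ increase. Their union $U$ is simply connected and lies in $\Phi_j(\{y>k^{-j}\})$ for every $j$. The rings $\Phi_j(\{0<y<k^{-j}\})$ are mutually disjoint and miss $U$.

To verify (1), take $z\in\partial U$. For each $j$ we have $z=\Phi_j(\zeta_j)$ with $k^{-j}\le y(\zeta_j)\le2ak^{-j}$. Set $\rho_j=k^{-j}|\Phi_j'(\zeta_j)|$. By Koebe's theorems the $j$th ring contains a disc of radius $c\rho_j$ inside $D(z,C\rho_j)$. These discs are disjoint and lie in $\mathbb D$, so $\rho_j\to0$. Also $\rho_0=1$ and $\rho_{j+1}\ge\rho_j/(kL_0)$. Thus every small disc about $z$ contains a disc of comparable radius outside $U$. This gives (1) at boundary points, and hence at all points of the complement.

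It remains to arrange (24). Take the pole of $G$ at $0$, and let

$$\mathcal A_j=\{3ak^{-j}<y<4ak^{-j}\}.$$

Since $U_j\subset U\subset\Phi_j(\mathbb D)$, we have $G\circ\Phi_j\ge ck^{-j}$ and $d\circ\Phi_j\le Ck^{-j}|\Phi_j'|$ on $\mathcal A_j$. Therefore

$$\int_UG^2d^{-2-\theta}\ge c\,k^{-j(1-\theta)}\frac1{|\mathcal A_j|}\int_{\mathcal A_j}|\Phi_j'|^{-\theta}. \tag{27}$$

Suppose $\omega_0,\dots,\omega_{i-1}$ have been fixed, and take $\omega_i,\dots,\omega_{j-1}$ independent and uniform on the circle. For $\zeta\in\mathcal A_j$ put $\xi_j=\zeta$ and $\xi_l=h_l(\xi_{l+1})$. Downward induction with (26) gives $y(\xi_l)\le4ak^{-l}$. The point $\xi_{l+1}$ depends only on $\omega_{l+1},\dots,\omega_{j-1}$. By (26) and the monotonicity of $\mathcal M$, the mean of $|h_l'(\xi_{l+1})|^{-\theta}$ over $\omega_l$ is at least $\Lambda$. Integrating successively over $\omega_i,\omega_{i+1},\dots$ gives

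$$E|\Phi_j'(\zeta)|^{-\theta}\ge L_0^{-i\theta}\Lambda^{j-i}.$$

By (25), for some large $j$ there is a choice of $\omega_i,\dots,\omega_{j-1}$ making the right side of (27) exceed $i$. Later choices do not alter that side. Continuing block by block yields (24), and the theorem is proved.

These results determine the rates for the mean square error. Let

$$\alpha(\theta)=\frac{4+2\theta}{4+\theta},\qquad\alpha_*=\alpha(\theta_*).$$

**COROLLARY 1.** *Assume (1), and let $f\in C^2(\mathbb T)$ be nonconstant on $K$.*

*(a) If $\mathfrak m=0$, then $R_n\asymp n^{-4/3}$. If $0<\|\mathfrak m\|<\infty$, then $R_n\asymp n^{-6/5}$. In the remaining case $n^{6/5}R_n\to\infty$.*

*(b) If (11) holds and $\log\mathcal C(r)/\log r\to\theta$ as $r\to0$, then $\theta\le1$ and $R_n=n^{-\alpha(\theta)+o(1)}$.*

*(c) For the holes of Theorem 5, $R_n=O(n^{-\alpha})$ whenever $\alpha<\alpha_*$. For each $\alpha>\alpha_*$ this fails for some such hole and some $f\in C^\infty(\mathbb T)$.*

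For $0\le\theta\le2$ put $\lambda_n=n^{-4/(4+\theta)}$, so that

$$\lambda_n^{1+\theta/2}=(n^2\lambda_n)^{-1}=n^{-\alpha(\theta)}.$$

For each fixed $t>0$, (4) and the monotonicity of $V_n$ and $\Gamma$ give

$$\min\{V_n(t\lambda_n),\tfrac12\Gamma(t\lambda_n)-Cn^{-2}\}\le R_n\le V_n(t\lambda_n)+2\Gamma(t\lambda_n)+Cn^{-2}.$$

By Theorem 1, $V_n(t\lambda_n)\sim ct^{-1}n^{-\alpha(\theta)}$. Taking $t$ small where necessary, we see that $n^{\alpha(\theta)}R_n$ is bounded if and only if $\lambda^{-1-\theta/2}\Gamma(\lambda)$ is bounded near zero. If the latter ratio stays away from zero, or tends to infinity, so does the former.

The corollary now follows from Theorems 2, 3 and 5. In (a) the limit in (19) is positive, since otherwise $f-v$ would be harmonic on $\mathbb T$ and hence constant.

Since $\theta_*<1$, we have $\alpha_*<6/5$. Convexity of $B$ gives $\theta_*\ge1/(1+B(-1))$, and the bound $B(-1)\le0.403$ of [12] then shows that

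$$1.15<\alpha_*<6/5.$$

The estimate $B(t)\le t^2/4$ for $|t|\le2$, in the recent preprint of BINDER, IVRII, PRAUSE and SMIRNOV [4], improves this to $\theta_*\ge2\sqrt2-2$ and

$$\alpha_*\ge4-2\sqrt2=1.1715\ldots$$

Simple connectivity cannot be dropped from part (c). For small $\rho$, let $U$ be $D(0,1/4)$ with the origin and the islands $\overline D(\rho^j,\rho^j/10)$, $j\ge1$, removed. Then (1) holds with $\kappa$ depending on $\rho$.

Brownian motion started on $|z|=2\rho^j$ has probability at least an absolute constant of leaving $U$ at the $j$th island, and likewise of reaching $|z|=\rho^j/2$ within $U$. From there it reaches $|z|=2\rho^{j+1}$ before $|z|=3\rho^j/4$ with probability at least $c/\log(1/\rho)$. Under (11), therefore,

$$\mathcal C(\rho^j)\ge c'\big(c/\log(1/\rho)\big)^{2j},$$

with $c$ absolute. By (13), for any $\epsilon>0$ a small enough $\rho$ gives $R_n\ne O(n^{-1-\epsilon})$. On the other hand $\Gamma(\lambda)\le\lambda\int|\nabla f|^2$ always gives $R_n=O(n^{-1})$. So the worst exponent over all holes satisfying (1) is exactly $1$.
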